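# A Square-Root Law for Parallel Reasoning with Continuous Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous thought of dimension $d$ can store nearly $d$ tokens, which suggests that one continuous chain of thought can advance nearly $d$ reasoning traces at once. We show that this fails once the traces consult their own earlier steps, and we determine the correct rate. A transformer with $L$ layers and $H$ heads of total dimension $d$ per layer can advance on the order of $L\sqrt{dH}$ such traces. Equivalently, a head of dimension $r$ serves about $\sqrt r$ traces. For real-valued mixtures at unlimited precision, our bounds match up to an absolute constant. For discrete traces at logarithmic precision, they match up to logarithmic factors. The lower bounds hold at every depth, for feed-forward blocks of any size, and under nonlinear re-encoding of the history. The construction runs general communicating traces, tolerates multi-token sampling, and simulates a parallel random-access machine. For a fixed number of layers and heads, the dimension needed for $B$ traces is therefore nearly linear in $B$ if they read only the prompt, and quadratic if they read their own past.

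## 1 Introduction

Continuous chain of thought feeds a language model vectors in place of sampled tokens (Hao et al., 2024). In the CoT2 framework of Gozeten et al. (2025), each vector is a mixture of token embeddings, and the model is trained to carry $B$ discrete traces in one sequence of mixtures. The aim is for a single rollout to do the work of self-consistency or best-of-$B$ decoding. The basic quantitative question is how large $B$ can be.

Gozeten et al. propose $B\approx d/\log(v/B)$ for a vocabulary of size $v$, on the basis of a packing argument. That argument measures what a thought can store. Their analysis of how thoughts evolve assumes that a trace depends only on its last token and the prompt (their Assumption 1(i)). Ordinary reasoning also reuses earlier results, and different traces look back to different places.

This creates a difficulty for attention, because a head multiplies an entire value vector by one scalar. If $g$ traces request $g$ different past thoughts, each retrieved thought arrives with the data of all $g$ traces. The head then carries $g^2$ items in order to deliver $g$. One might hope to avoid the waste by coding the history, by moving data through the attention scores, or by routing it across layers. We prove that none of these removes the quadratic cost. Our contributions are as follows.

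- **The law at unlimited precision.** Exact propagation of mixtures through one recall step requires $B\le 9L\sqrt{dH}$, while $B=LH\lfloor\sqrt{d/H}\rfloor$ is achievable to any accuracy (Theorem 1). The lower bound extends to Lipschitz approximations and holds for uniformly random requests into an arbitrarily long history.
- **The law for discrete traces.** At precision $p$, only $O(pL\sqrt{dH/\log v})$ traces survive a recall step in expectation, however many were superposed (Theorem 2). No regularity of the network is needed.
- **A matching general construction.** Up to logarithmic factors, the same number of communicating traces can be run without accumulating error (Theorem 3). This yields a simulation of parallel random-access machines (Corollary 5). If the traces read only the prompt, one head attains the packing rate up to logarithmic factors (Proposition 4).

Sections 2 and 3 define the model and the tasks. Section 4 states the limits and Section 5 the constructions. Section 6 discusses earlier work, and all proofs are in Appendix A.

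## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$. A *word* is an element of $\{0,1\}^w$, also read as an integer. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $w$ and $\log d$.

**Superposed traces.** The vocabulary is $[B]\times\{0,1\}^w$ with $B\le 2^w$, so $\log v=\Theta(w)$. The token $(b,c)$ means that trace $b$ writes the word $c$. Without the labels, a superposed history need not even determine which word belongs to which trace.

A *row* $X=(X(1),\dots,X(B))$ lists one word per trace. Let $\alpha[X]$ be the uniform distribution on the tokens $(b,X(b))$. This is the continuous supervision (CSFT) target of Gozeten et al. with budget $B$. A distribution $\alpha$ enters the model as $z=E^\top\alpha$, where $E$ is the embedding matrix. *Base CoT2* feeds back the model's output distribution. *Multi-token sampling* (MTS) feeds back the empirical distribution of $K$ independent samples from it.

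**Decoders.** A *decoder of type $(L,H,d)$* has $L$ causal attention layers. Each has $H$ heads of dimension $r=d/H$. Position $t$ starts in a state determined by $(z_t,t)$. In each layer, every head computes $q_t,k_t,u_t\in\mathbb R^r$ from the current state at position $t$ and returns
$$
\sum_{t'\le t}\pi_{t,t'}\,u_{t'},\qquad \pi_{t,\cdot}=\operatorname{softmax}\big(\langle q_t,k_{t'}\rangle+\beta_{t,t'}\big)_{t'\le t},
$$
where the $\beta_{t,t'}$ are fixed biases. The new state is a function of the old state and the $H$ head outputs. The output distribution is a function of the final state.

All of these positionwise maps may depend on $t$, and states may have any dimension. We use two classes of decoders.

- A decoder is *locally Lipschitz* if all its positionwise maps are. This covers ReLU and gated blocks, regularized layer normalization, and rotary embeddings.
- A decoder has *precision $p$* if its scores, attention weights and value coordinates are rounded to $p$-bit fixed-point numbers. Such a number is an integer of magnitude below $2^{p-1}$ times a fixed scale, with one scale per head for each of the three kinds of quantity. The positionwise maps are unrestricted.

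## 3 Tasks Requiring Recall over Traces

### 3.1 Trace Programs

A *trace program* extends a history of rows $X_1,\dots,X_t$, with $t<2^w$, in three stages:

1. From $(t,X_t)$ it computes positions $s_1,\dots,s_B\in[t]$.
2. Each trace $b$ recalls its own word $Y(b)=X_{s_b}(b)$.
3. From $(t,X_t,Y)$ it computes $X_{t+1}$.

Stages 1 and 3 are threshold circuits of constant depth and size $\operatorname{poly}(B,w)$. They see the entire row, so the traces may compare results, exchange messages or vote. A prompt is an initial sequence of rows, each holding a single word repeated $B$ times.

### 3.2 The Parallel Recall Task

Our lower bounds use only stage 2. The input consists of an arbitrary fixed prefix, a *window* of $T<2^w$ data rows, and a pointer row $s\in[T]^B$. We number the window positions $1,\dots,T$ and write
$$
x_s=(x_{s_1,1},\dots,x_{s_B,B})
$$
for the requested entries of a data array $x=(x_{t,b})$.

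**Discrete version.** The $x_{t,b}$ are words, row $t$ is $(x_{t,1},\dots,x_{t,B})$, and the target is $\alpha[x_s]$. This is one teacher-forced CSFT step.

**Soft version.** Here $x\in[0,1]^{T\times B}$. Position $t$ carries mass $x_{t,b}/B$ on $(b,1)$ and mass $(1-x_{t,b})/B$ on $(b,0)$. If $\alpha$ is the output at the pointer row, define
$$
f_s(x)=\big(B\,\alpha(b,1)\big)_{b\in[B]}.
$$
The target is $f_s(x)=x_s$. It is what a model outputs if it maps a mixture of traces to the same mixture of their continuations. The soft version therefore extends Assumption 1(ii) of Gozeten et al. to traces with memory.

## 4 Theoretical Analysis of Parallel Recall

### 4.1 Mixtures at Unlimited Precision

**Theorem 1 (Square-root law).**

(i) *Consider a locally Lipschitz decoder of type $(L,H,d)$. Suppose that for at least half of all $s\in[T]^B$, the map $f_s$ is $\Lambda$-Lipschitz in the Euclidean norms and satisfies $\|f_s(x)-x_s\|_\infty\le\varepsilon<1/2$ for every $x$. Put $\Gamma=\Lambda/(1-2\varepsilon)$. If $T\ge6\Gamma\sqrt{d/H}$, then*
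$$
B\le 9\,\Gamma\,L\sqrt{dH}.
$$
*In particular, exact recall, for which $\Gamma=1$, requires $B\le9L\sqrt{dH}$.*

(ii) *Suppose $d/H\ge4$ and $B\le LH\lfloor\sqrt{d/H}\rfloor$. For every $T$ and $\varepsilon>0$, some locally Lipschitz decoder of type $(L,H,d)$ has error at most $\varepsilon$ and $\Lambda\le1+\varepsilon$ for all $s$.*

The constant $\Lambda$ concerns only the input–output map. Internal weights and activations may be arbitrarily large.

The proof of (i) studies the exterior product of the gradients of the $B$ answers. For exact recall, the $T^B$ pointer rows give linearly independent products. On the other hand, all answers that pass through a head share its attention weights and its query. Their product therefore involves *symmetric* powers of these vectors, which have far smaller dimension than the corresponding tensor powers. Comparing the two dimensions gives the law.

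### 4.2 Discrete Traces at Finite Precision

In the discrete version, say that trace $b$ *survives* if the output gives its correct token probability at least $2^{-w/2}$. The target gives it $1/B$, so this is a lenient requirement when $B\ll2^{w/2}$.

**Theorem 2 (Number of surviving traces).** *Let $w\le d/H\le2^w$, $B\le2^{w/2}$ and $p\ge\log_2d$. Take $T=\lceil\sqrt{d/(Hw)}\rceil$, and draw all data words and pointers independently and uniformly. For every decoder of type $(L,H,d)$ and precision $p$,*
$$
\mathbb E[\text{number of surviving traces}]=O\big(pL\sqrt{dH/w}\big).
$$

If $C$ traces survive, the output is at total variation distance at least $1-C/B-B2^{-w/2}$ from the target. So when $pL\sqrt{dH/w}\ll B\ll2^{w/2}$, the output is nearly disjoint from the CSFT target.

**Remark (Other encodings and extra steps).** Both proofs allow the keys and values in the window to be arbitrary functions of all the data, locally Lipschitz in Theorem 1. Learned latent codes therefore do no better than token mixtures. If the pointer position also receives $d$ data-dependent coordinates (of $p$ bits each in Theorem 2), as with hidden-state feedback, these count as one more layer. If the decoder may use $\kappa$ positions to answer, starting at the pointer row, the proofs apply with $\kappa L$ in place of $L$.

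### 4.3 Comparison to Discrete CoT

A decoder caches $2Ld$ numbers per position. For exact recall, Theorem 1 gives
$$
Ld\ge\frac{B^2}{81\,LH}.
$$
Running the traces separately takes $O(B)$ cached numbers per step in total, by part (ii) applied to each trace. Superposition thus increases the cache by a factor $\Omega(B/(LH))$. To match the cost of separate rollouts, the total number of heads must grow linearly with the number of traces.

## 5 Constructions for CoT2

Call a decoder *standard* if it has binary positional encodings, linear query, key and value maps, and a linear softmax readout. Its feed-forward blocks, one before the first attention layer and one after each attention layer, must be constant-depth ReLU networks of size $\operatorname{poly}(B,w)$.

**Theorem 3 (Running trace programs).** *Suppose*
$$
B\le LH\left\lfloor\frac{\sqrt{d/H}}{2w}\right\rfloor .
$$
*For every trace program there is a standard decoder of type $(L,H,d)$, with precision $O(\log d)$ and state dimension $O(d+Bw)$, that has the following properties.*

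1. *On every history of rows, its output is within $2^{-w}$ of $\alpha[X_{t+1}]$ in total variation.*
2. *Under base CoT2, the same guarantee holds at every step of its own rollout.*
3. *Under MTS with $K=3Bw$, it holds throughout the rollout with probability at least $1-2^{-w}$.*

If the state itself has only $O(d)$ coordinates of $p$ bits, distinguishing the $2^{Bw}$ possible targets also forces $Bw=O(dp)$. At logarithmic precision, and for heads of dimension at least $4w^2$, the number of traces that can be advanced in one step is therefore
$$
\tilde\Theta\big(\min\{d,\;L\sqrt{dH}\}\big).
$$

The second term comes from reading positions that are themselves superposed. It disappears when traces read only the prompt.

**Proposition 4 (Traces without memory).** *Suppose a trace program requests only prompt positions. Then a randomly chosen standard decoder with $L=H=1$ and $d=O(Bw^2)$ runs it under base CoT2, with probability at least $1-2^{-w}$ on each prompt.*

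Recall also turns superposed traces into general-purpose processors. Consider a parallel random-access machine (PRAM) with $B$ processors, $w$-bit words and addresses, and $O(1)$ registers per processor. Concurrent reads are allowed, and concurrent writes are resolved by priority. Each local step is a constant-depth threshold circuit of size $\operatorname{poly}(w)$, which covers the usual arithmetic instructions.

**Corollary 5 (Parallel computation).** *Suppose such a machine runs for $m$ steps on $n$ input words, with $m,n\le2^w$. For every $H\le B$, a randomly chosen standard decoder with one attention layer, $H$ heads and $d=O(B^2w^2/H)$ simulates it using $O(mw^2)$ continuous tokens. On each input it succeeds with probability at least $1-2^{-w}$.*

## 6 Related Work

Zhu et al. (2025) implement breadth-first search by superposition, using orthonormal token embeddings. Gozeten et al. (2025) introduce the budget $B$ and the packing estimate. Hai and Kha (2026) obtain a capacity of order $d/\log n$ for threshold readout over $n$ candidates, and analyze interference in bilinear attention when a frontier is expanded against a prompt. Rizvi-Martel et al. (2026) and Backour (2026) study the collapse of mixtures in trained models. Garg et al. (2026) prove a nearly quadratic dimension bound for reading sparse features linearly, a cost that nonlinear decoding removes. Our bound concerns access to past superpositions and persists under nonlinear decoding.

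Several inputs are also superposed in one network by Murahari et al. (2022) and Menet et al. (2023). Yu et al. (2025) prove approximation lower bounds for shallow transformers with too few heads. We know of no earlier tight tradeoff among traces, dimension, heads and depth.

Communication bounds for transformers (Sanford et al., 2023; Chen et al., 2024) count the bits exchanged between parts of the context. Parallel recall can be solved with $O(Bw)$ such bits, so that count cannot give a quadratic bound. Theorem 2 charges attention weights and retrieved values separately, in the spirit of asymmetric communication (Miltersen et al., 1998; Pătraşcu, 2011). It uses the density-restoring partition of Göös et al. (2017). The count in Theorem 1 is related to the method of Shoup and Smolensky (1997), which bounds a span of products by a number of monomials.

Our constructions combine known tools: superimposed codes (Kautz and Singleton, 1964), Bloom filters (Bloom, 1970), hashed shared memory (Mehlhorn and Vishkin, 1984), and path copying (see Driscoll et al., 1989). Selecting several positions with one head, including by polynomial keys, is due to Sanford et al. (2023). Li et al. (2026) simulate sequential word RAMs with chain of thought, and Corollary 5 is a parallel counterpart.

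## 7 Conclusion

When traces use their own history, each attention head supports a number of traces proportional to the square root of its dimension. At fixed depth, reaching the packing rate therefore requires many narrow heads.

Our lower bounds concern the step-by-step tracking of traces. They do not exclude solving a particular problem by some other computation. Two questions remain open. The first is whether Theorem 2 holds for uniform pointers into arbitrarily long windows, as Theorem 1 does. The second is the exact tradeoff when each row may be spread over several positions.

# Appendix

## A Theoretical Details

### A.1 Proof of Theorem 1(i)

Put $M=LH$ and index the heads of all layers by $h\in[M]$. The goal is $B\le9\Gamma M\sqrt r$. Let $\mathcal S$ be the set of pointer rows satisfying the hypothesis, so $|\mathcal S|\ge T^B/2$. Moving one requested coordinate from $0$ to $1$ shows that $\Gamma\ge1$.

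By causality, the keys $k_t^h(x)$ and values $u_t^h(x)$ at window positions do not depend on $s$. Those in the prefix are constant. Over all $s$, the decoder computes finitely many locally Lipschitz functions of $x$. By Rademacher's theorem, they are all differentiable at almost every $x$.

In $\bigwedge^B\mathbb R^{T\times B}$, with its standard inner product, define
$$
e_s=e_{s_1,1}\wedge\dots\wedge e_{s_B,B},\qquad
\omega_s(x)=\nabla f_{s,1}(x)\wedge\dots\wedge\nabla f_{s,B}(x).
$$
The vectors $e_s$ are orthonormal. For $s\in\mathcal S$ we have $\|\omega_s(x)\|\le\Lambda^B$, since this norm is the product of the singular values of $Df_s(x)$.

**Step 1: At some point, the $\omega_s$ span a large space.** Fix $s\in\mathcal S$ and all unrequested coordinates of $x$. Then $f_s$ restricts to a Lipschitz map $F:[0,1]^B\to\mathbb R^B$ with $\|F(y)-y\|_\infty\le\varepsilon$. Its Jacobian determinant is $\langle\omega_s,e_s\rangle$.

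For $y_0\in[\varepsilon,1-\varepsilon]^B$, the map $y\mapsto y_0+y-F(y)$ sends the cube to itself. By Brouwer's theorem, $y_0$ lies in the image of $F$. The area formula now gives $\int|\det DF|\ge(1-2\varepsilon)^B$.

Integrate over the other coordinates and sum over $\mathcal S$. We obtain an interior point $x$, at which all the functions above are differentiable, such that
$$
\sum_{s\in\mathcal S}|\langle\omega_s(x),e_s\rangle|\ge|\mathcal S|(1-2\varepsilon)^B .
$$
Fix this $x$ from now on. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\omega_s:s\in\mathcal S\}$, and let $R$ be its rank. The left side is at most
$$
\Lambda^B\sum_{s\in\mathcal S}\|\Pi e_s\|\le\Lambda^B\sqrt{|\mathcal S|R}.
$$
Hence
$$
R\ge\tfrac12\,T^B\,\Gamma^{-2B}.\tag{1}
$$

**Step 2: Attention constrains the gradients.** For $t\in[T]$ and $j\in[r]$, put
$$
U^h_{t,j}=\nabla(u^h_t)_j,\qquad K^h_{t,j}=\nabla(k^h_t)_j .
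$$
These vectors do not depend on $s$. For a given $s$, let $q^h\in\mathbb R^r$ be the query of head $h$ at the pointer position, and let $\pi^h\in\mathbb R^T$ be its attention weights on the window. We claim that every $\nabla f_{s,b}$ lies in the span of
$$
\sum_{t=1}^T\pi^h_tU^h_{t,j}\quad(h\in[M],\,j\in[r]),\qquad
\sum_{j=1}^rq^h_jK^h_{t,j}\quad(h\in[M],\,t\in[T]).\tag{2}
$$

Let $\xi$ be orthogonal to all the vectors in (2), and replace $x$ by $x+\tau\xi$. We show by induction over the layers that the state at the pointer position changes by $o(\tau)$. Initially it does not change at all.

Suppose the claim holds before a layer. Then the query, key and value of each head at this position change by $o(\tau)$. Its scores on the prefix and on itself therefore change by $o(\tau)$. Its scores on the window do too, by orthogonality to the second family in (2). So all its attention weights change by $o(\tau)$. Coordinate $j$ of the head output then changes by
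$$
\tau\Big\langle\sum_t\pi^h_tU^h_{t,j},\,\xi\Big\rangle+o(\tau)=o(\tau).
$$
The state update is locally Lipschitz, which completes the induction. Thus $Df_s(x)\xi=0$, and the claim follows.

**Step 3: Counting dimensions.** By Step 2, $\omega_s$ is a linear combination of exterior products of $B$ members of the list (2). Such a product is specified by choosing, for each $h$, a set of $a_h$ indices $j$ and a set of $c_h$ indices $t$, where $\sum_h(a_h+c_h)=B$.

For a fixed choice, the product is a polynomial in $(\pi^h,q^h)_{h\in[M]}$. It is homogeneous of degree $a_h$ in $\pi^h$ and of degree $c_h$ in $q^h$. Its coefficients are vectors that do not depend on $s$. All the $\omega_s$ lie in the span of these coefficients, so
$$
R\le\sum_{\sum_h(a_h+c_h)=B}\ \prod_{h=1}^M
\binom r{a_h}\binom{T+a_h-1}{a_h}\binom T{c_h}\binom{r+c_h-1}{c_h}.
$$
Let $0<\zeta,\eta\le1/2$ and multiply by $(\zeta\eta)^B$. Attach $\zeta^{a_h},\eta^{a_h},\eta^{c_h},\zeta^{c_h}$ to the four binomial coefficients, in that order. Summing each of the four series separately can only increase the total. Therefore
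$$
R\,(\zeta\eta)^B\le\left[\Big(\frac{1+\zeta}{1-\zeta}\Big)^r\Big(\frac{1+\eta}{1-\eta}\Big)^T\right]^M\le\exp\big(3M(r\zeta+T\eta)\big).\tag{3}
$$

**Step 4: Conclusion.** Suppose first that $\sqrt r\ge2e\Gamma$. Take $\zeta=e\Gamma/\sqrt r$ and $\eta=e\Gamma\sqrt r/T$. Both are at most $1/2$, and $\zeta\eta=e^2\Gamma^2/T$. Combining (1) and (3) gives
$$
\tfrac12e^{2B}\le\exp(6e\Gamma M\sqrt r).
$$
Hence $B\le3e\Gamma M\sqrt r+\frac12\ln2\le9\Gamma M\sqrt r$.

Suppose instead that $\sqrt r<2e\Gamma$. For fixed $s$, the map $f_s$ is a locally Lipschitz function of the $Mr$ head-output coordinates at the pointer position. So $\operatorname{rank}Df_s(x)\le Mr$. By (1), some $\omega_s$ is nonzero, and for that $s$ the rank is $B$. Thus $B\le Mr\le2e\Gamma M\sqrt r$. ∎

### A.2 Proof of Theorem 1(ii)

Embed $(b,c)$ as $Bc$ times the $b$th basis vector of $\mathbb R^B$. Window position $t$ then receives $(x_{t,b})_b$, and the pointer position receives $s$. Every position keeps its input in its state. Number all positions consecutively, so that the window is $1,\dots,T$.

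Put $g=\lfloor\sqrt r\rfloor\ge2$. Assign at most $g$ traces to each of the $LH$ heads. Consider one head, and let $J$ be the set of positions that its traces request.

Its key at position $t$ is $(t,t^2,\dots,t^{2g})$, which has $2g\le r$ coordinates. Choose the query so that the score equals $-\lambda\prod_{i\in J}(t-i)^2$ up to an additive constant. As $\lambda\to\infty$, the weights converge to the uniform distribution on $J$. They do not depend on $x$.

Its value at window position $t$ lists $t^jx_{t,b}$ for $0\le j<g$ and each assigned trace $b$. This takes at most $g^2\le r$ coordinates. Values at other positions are zero.

In the limit, the head output linearly determines $\sum_{t\in J}P(t)x_{t,b}$ for every polynomial $P$ of degree below $g$. Choose $P$ to be $1$ at $s_b$ and $0$ on the rest of $J$. The result is $x_{s_b,b}$, which we add to the state.

The queries and decoding coefficients are prescribed on finitely many $s$, so they extend to Lipschitz maps. At finite $\lambda$, the decoded vector is a linear function of $x$ that converges to $x\mapsto x_s$ as $\lambda\to\infty$. Clip its coordinates to $[0,1]$ and output the corresponding mixture. Clipping increases neither the error nor the Lipschitz constant, so a sufficiently large $\lambda$ works for all $s$. ∎

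### A.3 Proof of Theorem 2

**Step 1: Separating weights from values.** Let $A$ list the scores and attention weights that all heads at the pointer position give to the window. It is a string of $a=2pTLH$ bits.

Let $Z$ list the window sums $\sum_{t\in[T]}\pi^h_tu^h_t$ of all heads. Up to a fixed scale, each of its $Ld$ coordinates is an integer of magnitude below $T2^{2p-2}$. Since $T\le d\le2^p$, the list $Z$ takes at most $2^m$ values, where $m=3pLd$.

We use two facts.

- The values in the window do not depend on $s$. Hence $Z=Z_A(x)$ for a family of functions $Z_\sigma$ indexed by $\sigma\in\{0,1\}^a$.
- The triple $(s,A,Z)$ determines the output. Indeed, the prefix is fixed, so the current state at the pointer position determines all scores and values outside the window. The string $A$ supplies the remaining scores, and hence all the weights. The list $Z$ supplies the remaining part of each head output. This determines the next state.

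Extend both rules arbitrarily to arguments that never occur. For a fixed string $\sigma$, let $C_\sigma$ count the survivors under the distribution computed from $(s,\sigma,Z_\sigma(x))$. The true number of survivors is at most $\max_\sigma C_\sigma$. For fixed $\sigma$, the variable $Z_\sigma(x)$ is independent of $s$.

**Step 2: Partitioning the data.** Fix $\sigma$, and let $\mathcal X$ be a fiber of $Z_\sigma$. While $\mathcal X$ has uniform measure at least $2^{-(m+a+w)}$, do the following. Choose an inclusion-maximal set of cells $F\subseteq[T]\times[B]$ for which some assignment $y$ satisfies
$$
\Pr[x_F=y\mid x\in\mathcal X]\ge2^{-w|F|/2}.
$$
Such a set exists because the empty set qualifies. Declare $\{x\in\mathcal X:x_F=y\}$ a *part*, and remove it from $\mathcal X$.

Each part has measure at most $2^{-w|F|}$ and at least $2^{-(m+a+w)-w|F|/2}$. Therefore
$$
|F|\le\varphi:=2(m+a+w)/w .
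$$
By maximality, for every set of cells $G$ disjoint from $F$ and every assignment $y'$,
$$
\Pr[x_G=y'\mid x\text{ is in the part}]\le2^{-w|G|/2}.\tag{4}
$$
Over all fibers, the points left outside the parts have measure at most $2^{-a-w}$. Define $C'_\sigma$ to be $0$ on those points and $C_\sigma$ elsewhere.

**Step 3: An exponential moment.** Condition on a part and on $s$. The computed distribution is now fixed. Let $\mathcal L_b$ be the set of words $c$ for which it gives $(b,c)$ probability at least $2^{-w/2}$. Then $\sum_b|\mathcal L_b|\le2^{w/2}$.

Let $I$ count the requested cells that lie in $F$. Let $D$ count the survivors whose requested cell lies outside $F$. Since $2^D$ is the number of subsets of these survivors, (4) gives
$$
\mathbb E[2^D\mid\text{part},s]\le\prod_b\big(1+|\mathcal L_b|2^{-w/2}\big)\le e.
$$
The pointers are independent of one another and of the part. Writing $F_b$ for the cells of $F$ that belong to trace $b$, we get
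$$
\mathbb E[2^I\mid\text{part}]=\prod_b\big(1+|F_b|/T\big)\le e^{\varphi/T}.
$$
Since $C_\sigma\le I+D$, it follows that $\mathbb E\,2^{C'_\sigma}\le e^{1+\varphi/T}$.

**Step 4: Conclusion.** The probability that $x$ is left over for some $\sigma$ is at most $2^{-w}$. This event contributes at most $B2^{-w}\le1$ to the expectation. By Jensen's inequality,
$$
\mathbb E\max_\sigma C_\sigma\le1+\log_2\sum_\sigma\mathbb E\,2^{C'_\sigma}\le1+a+(1+\varphi/T)\log_2e=O\Big(a+\frac m{wT}\Big).
$$
Finally, $\sqrt{r/w}\le T\le2\sqrt{r/w}$. So both $a$ and $m/(wT)$ are $O(pLH\sqrt{r/w})=O(pL\sqrt{dH/w})$. ∎

### A.4 Proof of Theorem 3

A ramp function is a difference of two ReLUs. Ramps compute threshold gates on bits exactly, and they turn a real number with a known sign margin into an exact bit. We also use the fact that iterated addition, iterated multiplication and division of binary integers have threshold circuits of constant depth and polynomial size (Hesse et al., 2002).

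**Reading a row.** Embed $(b,c)$ as the sign vector $2c-\mathbf 1$ in the $b$th of $B$ blocks of length $w$, with zeros elsewhere. Call an input *valid for $X$* if every coordinate has the sign prescribed by $X$ and magnitude at least $1/(3Bw)$. The input $E^\top\alpha[X]$ is valid.

From a valid input, the first feed-forward block recovers $X_t$ exactly and computes the pointers. The state retains $t$, $X_t$ and the pointers throughout.

Put $g=\lceil B/(LH)\rceil$, so that $4g^2w^2\le r$. Assign at most $g$ traces to each head. Consider one head, and let $J$ be the set of positions that its traces request. The preceding feed-forward block computes the following vectors.

**Keys and queries.** Choose a prime $\mu$ with $gw<\mu\le2gw$. Regard the bits of $t$ as the coefficients of a polynomial of degree below $w$ over $\mathbb F_\mu$. The key is the indicator of its graph in $\mathbb F_\mu^2$, which has $\mu^2\le r$ coordinates. The query is $\lambda$ times the indicator of the union of the graphs for the positions in $J$.

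Distinct graphs share at most $w-1$ points. So positions in $J$ score $\lambda\mu$, and all others score at most $\lambda g(w-1)\le\lambda(\mu-1)$. Take an integer $\lambda=O(w)$ large enough, and round the weights down to $O(\log(2g))$ binary places. The weights are then within $1/(4g)$, in $\ell_1$, of the uniform distribution on $J$. Scores and weights fit in $O(\log d)$ bits.

**Values.** Choose a prime $\nu$ with $2^w<\nu<2^{w+1}$. For each bit $y_t$ of the assigned words at position $t$, and each $0\le j<g$, include the $w+1$ binary digits of $y_t\cdot(t^j\bmod\nu)$. This takes at most $g^2w(w+1)\le r$ coordinates.

**Decoding.** Each output coordinate is within $1/(4g)$ of $i/|J|$, where $i\in\{0,\dots,|J|\}$ is the sum of that digit over $J$. The next block computes $|J|$ from the pointers. For each possible size $n\le g$, it applies ramps of width $1/(2g)$ centered at the points $(i-\frac12)/n$. It keeps the results for $n=|J|$, which give every digit sum exactly. For each bit it therefore obtains
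$$
m_j=\sum_{t\in J}y_t\,t^j\bmod\nu\qquad(0\le j<g).
$$
For $s\in J$, write $\prod_{t\in J\setminus\{s\}}(\theta-t)=\sum_jc_j\theta^j$. Then
$$
\sum_jc_jm_j\equiv y_s\prod_{t\in J\setminus\{s\}}(s-t)\pmod\nu ,
$$
which is nonzero exactly when $y_s=1$.

The coefficients $c_j$ alternate in sign. Their magnitudes are the digits of $\prod_{t\in J\setminus\{s\}}(N+t)$ in base $N=2^{g(w+1)}$. All of this is therefore computable in constant depth and size $\operatorname{poly}(B,w)$.

The block stores the recalled words and reuses the $O(d)$ scratch coordinates for the next layer. After layer $L$, it computes $X_{t+1}$.

**Writing a row.** Give $(b,c)$ the logit $4w\,\langle2c-\mathbf 1,\,2X_{t+1}(b)-\mathbf 1\rangle$. Under the resulting softmax, $b$ is uniform and each bit of $c$ is independently wrong with probability at most $e^{-8w}$. The total variation error is at most $we^{-8w}\le2^{-w}$, which proves property 1.

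Under base CoT2, each coordinate of the next input has the correct sign and magnitude $\tanh(4w)/B$. This input is valid, so property 2 follows by induction.

Under MTS, the next input is valid if every trace is sampled and no wrong token is sampled. Over at most $2^w$ steps, the probability that this ever fails is at most
$$
2^w\big(Be^{-3w}+3Bw^2e^{-8w}\big)\le2^{-w},
$$
where we used $B\le2^w$. This proves property 3. ∎

### A.5 Proof of Proposition 4

Use the construction of A.4 with a single head and $g=B$. A prompt position holds only one distinct word, so the values need only $Bw(w+1)$ coordinates.

Replace the keys by a Bloom filter. Let $N$ be a power of two with $2B\le N<4B$. Draw $3w$ independent uniformly random linear maps from $\mathbb F_2^w$ to $\mathbb F_2^{\log_2N}$. The key at $t$ concatenates the one-hot encodings of its $3w$ images, which takes $O(Bw)$ coordinates. The query is $\lambda$ times the coordinatewise OR of the requested keys.

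A requested position scores $3w\lambda$. Any other fixed position reaches that score with probability at most $2^{-3w}$, and otherwise scores at least $\lambda$ less. The requests of the correct execution do not depend on the random maps. A union bound over at most $2^{2w}$ pairs of a step and a position shows that all selections are correct with probability at least $1-2^{-w}$. On that event, the argument of A.4 applies unchanged. ∎

### A.6 Proof of Corollary 5

We describe a trace program with words of $O(w)$ bits. The prompt lists the input. The word of trace $b$ holds the registers of processor $b$, a constant number of auxiliary registers, and one node of a binary trie. The first step initializes these fields.

**Distributing memory.** Draw a random polynomial of degree below $\ell=Cw$ over a prime field of size between $2^w$ and $2^{w+1}$. Assign each address to the trace given by its image modulo $B$. These assignments are $\ell$-wise independent, and each trace has probability at most $2/B$. The PRAM's addresses do not depend on the polynomial. So the probability that some trace receives $\ell$ distinct addresses in some step is at most
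$$
mB\binom B\ell\Big(\frac2B\Big)^\ell\le\frac{mB\,2^\ell}{\ell!}\le2^{-w}
$$
for a sufficiently large constant $C$.

**Scheduling.** Simulate a PRAM step by $\ell$ read phases followed by $\ell$ write phases. In phase $j$ of each kind, every trace serves the $j$th smallest distinct requested address assigned to it, if there is one. Hashing, removing duplicates, ranking, resolving priorities and delivering results are constant-depth threshold computations on the current row.

**Serving an address.** Each trace stores its cells in a trie of depth $w$, whose nodes are words in its own history. An internal node holds the positions of its two children, with $0$ for a missing child. A leaf holds a value. A register holds the position of the current root.

A read follows the address from the root, using at most $w+1$ recalls. If the cell was never written, one more recall fetches it from the prompt. For an unwritten address beyond the input, the result is zero.

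A write follows the same path and emits a copy of each node, treating missing nodes as empty. In each copy, the child pointer along the path is set to the next position, where the copy of that child will be written. The last node holds the new value, and the root register is set to the first copy. All other pointers still lead to unchanged subtrees.

Each phase takes $O(w)$ steps, so the simulation takes $O(mw^2)$ steps. A sufficiently large word length $O(w)$ addresses all these positions. Theorem 3 with $L=1$ runs the program with $d=O(H\lceil B/H\rceil^2w^2)=O(B^2w^2/H)$. ∎
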